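# Tilted-BP: Polynomial-Time Sparse Recovery Beyond the Sharp Restricted Isometry Threshold of $\ell_1$ Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The restricted isometry property is the standard condition under which every sparse vector can be recovered efficiently from linear measurements. The best known guarantee is that of $\ell_1$ minimization, which recovers all $s$-sparse vectors if $\delta_{2s}<1/\sqrt2$ and, more generally, if $\delta_{ts}<\sqrt{(t-1)/t}$ for some $t\ge4/3$. These bounds are sharp for $\ell_1$ minimization, and the decoders known to go further solve problems that are NP-hard in general. We show that the bounds are not the limit of efficient recovery. We propose *Tilted-BP*, which uses a failed $\ell_1$ solution to estimate the direction of its own error and feeds this direction back as a linear penalty. For every $t>4/3$, it recovers every $s$-sparse vector in dimension $d$ with $O(d)$ linear programs whenever $\delta_{ts}\le\sqrt{(t-1)/t}+c$. Here $c>0$ is a small constant that depends only on $t$. The recovery is stable under noise. For $t\le4/3$, no decoder improves on $\ell_1$ minimization, so this determines the orders at which it is optimal among efficient algorithms. We also show that efficient recovery at $\delta_{2s}=0.745$ would solve a planted sparse vector problem for which we know no efficient algorithm.

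## 1 Introduction

Sparse linear regression is a basic model of learning from fewer samples than features. We observe
$$y=Ax^*+w,$$
where $A\in\mathbb R^{n\times d}$ is known, $x^*$ has at most $s$ non-zero entries, and $w$ is noise. The *restricted isometry constant* $\delta_k$ of $A$ [CT05] is the least $\delta$ such that
$$\big|\|Au\|^2-\|u\|^2\big|\le\delta\|u\|^2\quad\text{for every $\lceil k\rceil$-sparse } u.$$

Without noise, $y$ determines $x^*$ as soon as $\delta_{2s}<1$. It is much less clear how large the constant may be if $x^*$ has to be found in polynomial time. Existing guarantees come from three families of methods:

1. *Convex relaxation.* Basis pursuit (BP) minimizes $\|x\|_1$ subject to $Ax=y$ [CDS98]. It succeeds if $\delta_{2s}<1/\sqrt2$ [CZ14], and it can fail arbitrarily close above this value [DG09].
2. *Greedy and thresholding methods* [NT09, BD09]. These are faster, but their known guarantees require smaller constants.
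3. *Non-convex penalties.* Global $\ell_q$ minimization with small $q$ tolerates any $\delta_{2s+2}<1$ [FL09], but is NP-hard in general [GJY11]. Its usual efficient surrogate, iteratively reweighted $\ell_1$ minimization, can again fail arbitrarily close to $1/\sqrt2$ [DG09].

These results leave open whether $1/\sqrt2$ is the threshold for all efficient algorithms. In this work we show that it is not. We propose *Tilted-BP*, which runs BP once, extracts a short list of directions from the solution, and runs BP again with a small linear term along each of them. It succeeds for every matrix whose constant exceeds the threshold of BP by at most a fixed margin, independent of $n$, $d$ and $s$.

### 1.1 Related Work

The sufficient condition on $\delta_{2s}$ for BP was improved many times, for example to $\sqrt2-1$ [Can08], $0.4531$ [FL09] and $4/\sqrt{41}$ [AS14]. Our work is closest to that of Cai and Zhang [CZ14]. They proved that $\delta_{ts}<\sqrt{(t-1)/t}$ is sufficient and sharp for BP for every $t\ge4/3$, matching the examples of Davies and Gribonval [DG09] at $t=2$. Their proof writes the tail of a null vector as an average of sparse vectors, and our Lemma 3 is their argument with the slack recorded. For $t<4/3$ the sharp bound is $t/(4-t)$ [ZL18]. Sharp thresholds were recently obtained for the rank-restricted matrix Lasso as well [Zha26]. For $t>4/3$, the sharpness results concern particular estimators.

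Solving a second, modified $\ell_1$ program is a familiar idea [CWB08]. Two-step reweighting improves on BP for Gaussian matrices and random signals [KXAH15], and linear tilts arise in difference-of-convex methods [YLHX15]. Those methods reward agreement with the previous solution, whereas our tilts push away from it.

A separate line of work asks how much extra sparsity is needed to match the loss of the best $s$-sparse vector for an arbitrary $y$. A factor linear in the restricted condition number suffices [LB20, AS22], and no smaller power does under a small-set expansion hypothesis [LMW26]. These results do not locate the threshold for recovering a sparse signal. To the best of our knowledge, no polynomial-time algorithm was known to work for all matrices at a fixed margin above the bound of [CZ14].

### 1.2 Contributions

Our main result is Theorem 1. For every $t>4/3$ there is $c>0$ such that Tilted-BP recovers all $s$-sparse vectors whenever $\delta_{ts}\le\sqrt{(t-1)/t}+c$. It is exact without noise (Corollary 1) and has the usual $\sqrt{s\log d}$ error rate under Gaussian noise (Corollary 2). The margin $c$ given by the proof is very small, and we do not estimate it.

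The proof describes every way in which BP can fail near its threshold. We show that the error off the true support has essentially no small entries, and that its magnitudes are dictated by the column norms of $A$ (Lemma 4). It follows that, for a given signal, all possible errors point in nearly the same direction (Lemma 5). We then show that a vector correlated with this direction can be computed from the failed solution (Lemmas 6 and 7).

Theorem 2 gives evidence that the room for improvement is limited, by a reduction from a planted problem.

### 1.3 Paper Organization

Section 2 develops the sparsification inequality used throughout. Section 3 presents the algorithm and its analysis, and Section 4 gives the reduction. Proofs omitted from these sections appear in the appendices.

## 2 Sparsification Operators

We write $\|\cdot\|$ for the Euclidean norm, $\circ$ for the entrywise product, and $u_I$ for $u$ with the entries outside $I$ set to zero. The operator $\mathrm{Top}_s$ keeps the $s$ entries of largest magnitude. We fix $t>4/3$ and put
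$$r=t-1,\qquad \delta_*=\sqrt{r/t},\qquad K=\lceil ts\rceil,$$
so that $1/\delta_*^2=1+1/r$. A *constant* is a positive number that depends only on $t$, and the same holds for constants hidden in $O(\cdot)$. Let $g_i$ be the squared norm of the $i$-th column of $A$. In this section we assume that $\delta_{ts}\le(1+\delta_*)/2$.

### 2.1 Vectors That Are Not Sparse

The following facts are standard; see [CZ13] for bounds of type (i) and [NT09] for (ii). Appendix A.1 contains a proof.

**Lemma 1 (Extending the isometry).** *There is a constant $C_1\ge1$ such that:*

*(i) $\delta_N\le(2N/K-1)\,\delta_{ts}$ for every integer $N\ge K$;*

*(ii) $\|Au\|\le\sqrt2\,(\|u\|+\|u\|_1/\sqrt s)$ for every $u$;*

*(iii) $\|u\|\le C_1(\|Au\|+\|u_{S^c}\|_1/\sqrt s)$ for every $u$ and every set $S$ with $|S|\le s$.*

### 2.2 Unbiased Sparsification

Keeping coordinate $i$ with probability $p_i$ and dividing it by $p_i$ gives a sparse unbiased estimate of a vector. With $p_i$ proportional to the magnitude of the coordinate, this is the sparsifier of [WWLZ18]. We use it only in the analysis.

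**Definition 1 (Design).** A *design* is a vector $p\in[0,1]^d$ with $\sum_ip_i\le ts$. For a design $p$, let $\langle z,z'\rangle_p=\sum_ip_iz_iz_i'$ and $\|z\|_p^2=\langle z,z\rangle_p$, and define
$$(M_pz)_i=\big(A^\top A(p\circ z)\big)_i+\big(g_i(1-p_i)-1\big)z_i .$$

The map $M_p$ is self-adjoint for $\langle\cdot,\cdot\rangle_p$. The next lemma is proved in Appendix A.2.

**Lemma 2 (Isometry under sparsification).** *Let $\delta'\ge\delta_{ts}+4/\sqrt s$. For every design $p$ and all $z\in\mathbb R^d$, $u\in\mathbb R^n$,*
$$\|M_pz\|_p\le\delta'\|z\|_p\qquad\text{and}\qquad\|A^\top u\|_p\le\sqrt{1+\delta'}\,\|u\| .$$

**Remark 1.** The lemma comes from sampling the coordinates independently. The sampling variance then depends on $A$ only through the column norms, which lets us compare different designs.

## 3 Recovery Above the Threshold

Let $W$ be a set known to contain the noise. For a direction $v$ and a constant $\xi$, the *tilted program* is
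$$\mathsf P(v):\qquad \min_x\ \|x\|_1+\xi\langle v,x\rangle\quad\text{subject to}\quad y-Ax\in W .$$
Thus $\mathsf P(0)$ is BP, or its usual noisy version. Algorithm 1 solves $5d+1$ such programs.

> **Algorithm 1: Tilted-BP**
>
> 1. Compute a minimizer $\hat x$ of $\mathsf P(0)$, and set $\mathcal V=\{\pm\sqrt s\,e_i: i\in[d]\}$.
> 2. For $j=1,\dots,d$, let $J$ index the $j$ entries of $\hat x$ of largest magnitude, and:
>    - add $\sqrt{s/j}\,\mathrm{sign}(\hat x)_J$ to $\mathcal V$;
>    - add $\pm\sqrt s\,u$ to $\mathcal V$, where $u$ is a unit eigenvector for the least eigenvalue of $A_J^\top A_J$, padded with zeros.
> 3. For each $v\in\mathcal V$, compute a minimizer $x_v$ of $\mathsf P(v)$.
> 4. Among $\mathrm{Top}_s(\hat x)$ and the vectors $\mathrm{Top}_s(x_v)$, return the vector $x_{\rm out}$ with the least residual $\|y-Ax_{\rm out}\|$.

### 3.1 Assumptions

1. **Restricted isometry:** $\delta_{ts}\le\delta_*+c$, where $0<c\le(1-\delta_*)/2$.
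2. **Bounded noise:** $w\in W$, where for some $\nu\ge0$ either $W=\{u:\|u\|\le\nu\}$ or, as in [CT07], $W=\{u:\|A^\top u\|_\infty\le\nu/\sqrt s\}$.

For both choices of $W$, Lemma 1(ii) or Hölder's inequality gives
$$|\langle u,Af\rangle|\le\sqrt2\,\nu\,(\|f\|+\|f\|_1/\sqrt s)\qquad\text{for all }u\in W,\ f\in\mathbb R^d. \tag{1}$$

### 3.2 Structure of the Error

Fix a set $S\supseteq\mathrm{supp}(x^*)$ of size exactly $s$. Fix signs $\sigma\in\{\pm1\}^S$ that agree with those of $x^*$ on its support, and define
$$\Delta(h)=\langle\sigma,h_S\rangle+\|h_{S^c}\|_1 .$$
This function is convex and positively homogeneous, and $\|x^*+h\|_1-\|x^*\|_1\ge\Delta(h)$.

**Definition 2 (Critical vector).** A vector $h$ is *$\varepsilon$-critical* if
$$\|h_S\|^2=s,\qquad\Delta(h)\le\varepsilon s,\qquad\|Ah\|\le\varepsilon\sqrt s .$$

Without noise, any non-zero error of BP is critical after rescaling. Lemmas 3–7 hold whenever $c\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0<1$ is a suitable constant. None of the constants in them depends on $c$ or $\varepsilon$. They are proved in Appendix B.

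**Lemma 3 (Flat head).** *Every $\varepsilon$-critical $h$ satisfies*
$$\Delta(h)\ge-O(\varepsilon s),\qquad\|h_S+\sigma\|^2=O(\varepsilon s),\qquad\|h_{S^c}\|_1=(1+O(\varepsilon))s,\qquad\|h\|^2=O(s).$$

The first bound says that BP can fail only narrowly, so a small tilt in the right direction is enough to repair it. To describe the entries outside $S$, put
$$\pi_i=1-1/g_i,\qquad\tau=\frac{\delta_*}{10r},\qquad B=B(h)=\{i\notin S:|h_i|>\tau\}.$$
Lemma 3 gives $|B|=O(s)$.

**Lemma 4 (Rigid tail).** *If $s\ge\varepsilon^{-2}$, every $\varepsilon$-critical $h$ satisfies*
$$\|h_{(S\cup B)^c}\|_1=O(\varepsilon s)\qquad\text{and}\qquad\sum_{i\in B}(r|h_i|-\pi_i)^2=O(\varepsilon s).$$

So a typical entry outside $S$ is near one of three values that do not depend on $h$. Averages of critical vectors are again nearly critical, and this forces the vectors to agree.

**Lemma 5 (A single direction).** *If $s\ge\varepsilon^{-2}$, any two $\varepsilon$-critical vectors satisfy $\|h-h'\|^2=O(\varepsilon s)$.*

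**Lemma 6 (Spectral gap).** *There is a constant $\lambda_0$ with the following property. If $s\ge\varepsilon^{-2}$ and $h$ is $\varepsilon$-critical, then every two-dimensional space of vectors supported on $S\cup B$ contains a unit vector $v$ with $\|Av\|\ge\lambda_0$.*

### 3.3 Main Results

**Theorem 1 (Stable recovery above the $\ell_1$ threshold).** *For every $t>4/3$ there are constants $c,\xi,C>0$ such that the following holds for all $n$, $d$ and $s\le d$. If*
$$\delta_{ts}\le\sqrt{\frac{t-1}{t}}+c,$$
*then for every $s$-sparse $x^*$ and every $w\in W$, Algorithm 1 returns $x_{\rm out}$ with $\|x_{\rm out}-x^*\|\le C\nu$.*

**Corollary 1 (Exact recovery).** *Under the same condition on $\delta_{ts}$, a deterministic polynomial-time algorithm recovers every $s$-sparse $x^*$ from rational $A$ and $y=Ax^*$. In particular, this holds when $\delta_{2s}\le1/\sqrt2+c$ for an absolute constant $c>0$.*

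**Corollary 2 (Gaussian noise).** *Under the same condition, let $w\sim\mathcal N(0,\eta^2I)$, and use the second choice of $W$ with $\nu=4\eta\sqrt{s\log d}$. Then $\|x_{\rm out}-x^*\|=O(\eta\sqrt{s\log d})$ with probability at least $1-2d^{-3}$.*

**Remark 2.** The range of $t$ cannot be enlarged. For $t\le4/3$, BP succeeds when $\delta_{ts}<t/(4-t)$ [CZ14, ZL18]. The known example showing that this is sharp defeats every decoder. For integer $ts\ge2$, a suitable multiple of $I-\mathbf 1\mathbf 1^\top/(2s)$ on $\mathbb R^{2s}$ has $\delta_{ts}=t/(4-t)$, and its kernel contains a difference of two distinct $s$-sparse vectors.

### 3.4 Proofs of the Main Results

We need two more lemmas, also proved in Appendix B. The first shows that the list $\mathcal V$ detects the error. If the large entries of $\hat x$ miss a noticeable part of $S$, their sign vector correlates with the error. Otherwise the error is nearly supported on these entries, and Lemma 6 shows that the least eigenvector correlates with it.

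**Lemma 7 (Finding the direction).** *There is a constant $\gamma$ with the following property. Suppose that $s\ge\varepsilon^{-2}$ and $\hat x=x^*+\mu h$, where $\mu>0$ and $h$ is $\varepsilon$-critical. Then some $v\in\mathcal V$ satisfies $\langle v,h\rangle\ge\gamma s$.*

**Lemma 8 (Error of a tilted program).** *Let $\xi\le1/(8C_1)$ and $\|v\|\le2\sqrt s$. Then $\mathsf P(v)$ has a minimizer. For any minimizer $x$, either $\|x-x^*\|\le192C_1^2\nu/c^2$, or $x-x^*$ is a positive multiple of a vector $h$ with*
$$\|h_S\|^2=s,\qquad\|h\|\le2C_1\sqrt s,\qquad\|Ah\|\le c\sqrt s,\qquad\Delta(h)\le-\xi\langle v,h\rangle. \tag{2}$$

#### 3.4.1 Proof of Theorem 1

We choose the constants in the following order.

1. By Lemma 5, choose $\varepsilon\le\varepsilon_0$ so that any two $\varepsilon$-critical vectors are within distance $\gamma\sqrt s/2$ when $s\ge\varepsilon^{-2}$.
2. By Lemma 3, choose $\varepsilon'\le\varepsilon$ so that every $\varepsilon'$-critical vector has $\|h_S+\sigma\|\le1/2$ when $s<\varepsilon^{-2}$.
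3. Put $\gamma'=\min\{\gamma,\varepsilon\}/2$ and $\xi=\varepsilon'/(8C_1)$.
4. By Lemma 3, choose $c\le\varepsilon'$ so small that every $c$-critical vector satisfies
$$\Delta(h)>-\xi\gamma's/2. \tag{3}$$

We may also assume that $1-\delta_{2s}$ is at least a constant. This is clear for $t\ge2$. For $t<2$, Lemma 1(i) gives $\delta_{2s}\le(4/t-1)(\delta_*+c)$, and $(4/t-1)\delta_*<1$ because
$$t^3-(4-t)^2(t-1)=(3t-4)^2>0 .$$

Call $x$ *accurate* if $\|x-x^*\|\le192C_1^2\nu/c^2$. We show that $\hat x$ or some $x_v$ is accurate. Suppose that $\hat x$ is not. By Lemma 8 with $v=0$, its error is a positive multiple of a $c$-critical vector $\hat h$. We claim that some $v\in\mathcal V$ satisfies
$$\langle v,h\rangle\ge\gamma's\qquad\text{for every $\varepsilon'$-critical }h. \tag{4}$$
If $s\ge\varepsilon^{-2}$, take the direction given by Lemma 7 for $\hat h$. Since $\|v\|\le\sqrt s$, we get $\langle v,h\rangle\ge\gamma s-\sqrt s\,\|h-\hat h\|\ge\gamma s/2$. If $s<\varepsilon^{-2}$, take $v=-\sigma_i\sqrt s\,e_i$ for any $i\in S$. Then $\langle v,h\rangle\ge\sqrt s/2\ge\varepsilon s/2$. This proves (4).

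Suppose that $x_v$ is not accurate either, and let $h$ be as in (2). Then $\Delta(h)\le4C_1\xi s\le\varepsilon's$, so $h$ is $\varepsilon'$-critical. Now (2) and (4) give $\Delta(h)\le-\xi\gamma's$. In particular $h$ is $c$-critical, which contradicts (3).

It remains to analyze the selection step. Let $x$ be an accurate candidate, and put $f'=\mathrm{Top}_s(x)-x^*$ and $f=x_{\rm out}-x^*$. Since $\mathrm{Top}_s(x)$ is a nearest $s$-sparse vector to $x$, we have $\|f'\|\le2\|x-x^*\|=O(\nu)$. Both $f$ and $f'$ are $2s$-sparse, and $\|Af-w\|\le\|Af'-w\|$. Expanding the squares and using (1),
$$(1-\delta_{2s})\|f\|^2\le\|Af'\|^2+2\langle w,Af-Af'\rangle\le O(\nu^2)+O(\nu)\|f\| .$$
Hence $\|f\|=O(\nu)$. ∎

#### 3.4.2 Proofs of Corollaries 1 and 2

With $\nu=0$, the programs are linear and Theorem 1 gives $x_{\rm out}=x^*$. The directions need not be exact. Moving $v$ by at most $\gamma'\sqrt s/(4C_1)$ changes $\langle v,h\rangle$ by at most $\gamma's/2$ for $h$ as in (2), which still contradicts (3). Moreover, the proof of Lemma 7 uses an eigenvector only when its eigenvalue is at most $\lambda_0^2/4$ and all the others are at least $\lambda_0^2$. A sufficiently accurate rational tilt can therefore be computed in polynomial time. This proves Corollary 1.

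For Corollary 2, each entry of $A^\top w$ is Gaussian with variance at most $2\eta^2$. A union bound gives $w\in W$ with the stated probability. ∎

## 4 A Limit on the Improvement

We now relate recovery at larger constants to an average-case problem.

**Definition 3 (Planted problem with density $\zeta$).** Let $s=\lfloor\zeta d\rfloor$. Draw $x^*$ with a uniformly random support of size $s$ and independent non-zero entries uniform on $[1,1+\zeta]$.  Let $V_0$ be the span of $s$ independent standard Gaussian vectors. Given the subspace $V=\mathrm{span}(\mathbf 1,x^*)+V_0$, find a non-zero multiple of $x^*$.

This is a variant of the planted sparse vector problem. At constant density, the guarantees of spectral and sum-of-squares methods require the dimension of the subspace to be polynomially smaller than $d$ [BKS14, HSSS16, MW21]. Lattice methods require discrete entries [ZSWB22]. Here the dimension is proportional to $d$ and the entries are continuous. We know no efficient algorithm for this variant, but we do not prove that it is hard.

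### 4.1 Main Result

**Theorem 2 (Reduction).** *Let $\delta>(1+\delta_*)/(3-\delta_*)$. For small enough $\zeta>0$, the matrix*
$$A=\sqrt{\frac2{3-\delta_*}}\begin{pmatrix}P_{V^\perp}\\ \mathbf 1^\top/\sqrt K\end{pmatrix}$$
*has $\delta_{ts}\le\delta$ with probability tending to one as $d\to\infty$. Here $P_{V^\perp}$ is the orthogonal projection onto $V^\perp$.*

The vector $Ax^*$ is a positive multiple of $e_{d+1}$. Any algorithm that recovers all $s$-sparse vectors when $\delta_{ts}\le\delta$ therefore solves the planted problem when run on $y=e_{d+1}$.

### 4.2 Proof Outline

Sparse vectors are nearly orthogonal to $\mathrm{span}(\mathbf 1)+V_0$. On such vectors, $A^\top A$ is thus close to a rank-two perturbation of a multiple of the identity, and the isometry constant can be read from a $2\times2$ matrix. The details are in Appendix C.

**Summary of our results.** In terms of the condition number $\kappa=(1+\delta_{ts})/(1-\delta_{ts})$, let $\kappa_*$ be the threshold of BP.

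1. For $t\le4/3$, BP is optimal among all decoders.
2. For every $t>4/3$, the polynomial-time threshold is strictly larger than $\kappa_*$.
3. If the planted problem is hard at every small constant density, this threshold is at most $\kappa_*+1$. For $t=2$, that corresponds to $\delta_{2s}=(7+4\sqrt2)/17\approx0.7445$.

## 5 Conclusion

We have shown that the sharp restricted isometry threshold of $\ell_1$ minimization can be exceeded in polynomial time at every order where any decoder can exceed it. Near the threshold, the errors of $\ell_1$ minimization are rigid enough that one round of feedback removes them.

The exact polynomial-time threshold remains open, as does a worst-case counterpart of Theorem 2. Our use of column norms is specific to vectors, and we do not know whether nuclear norm minimization can be improved in the same way.

## Appendix A Omitted Details from Section 2

Write $Q(u)=\|Au\|^2-\|u\|^2$.

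### A.1 Proof of Lemma 1

(i) It suffices to treat $u$ with exactly $N\ge K$ non-zero entries. Write $Q(u)=X+Y$, where $X$ collects the diagonal terms and $Y$ the off-diagonal terms. Averaging the isometry inequality for $u_I$ over the $K$-subsets $I$ of the support gives
$$\Big|X+\tfrac{K-1}{N-1}Y\Big|\le\delta_{ts}\|u\|^2 .$$
Since $K\ge2$, we may also average it for $u_ie_i-u_je_j$ over pairs $i\neq j$ in the support, which gives
$$\Big|X-\tfrac1{N-1}Y\Big|\le\delta_{ts}\|u\|^2 .$$
Finally, $X+Y$ equals $N/K$ times the first expression minus $N/K-1$ times the second.

(ii) Split $u$ into blocks of $s$ entries in order of decreasing magnitude. The first block has norm at most $\|u\|$. Each later block has norm at most $1/\sqrt s$ times the $\ell_1$ norm of its predecessor. The matrix $A$ expands each block by a factor of at most $\sqrt2$.

(iii) Let $\ell=\|u_{S^c}\|_1$ and $T=S\cup\{i:|u_i|>\ell/(rs)\}$. Then $|T|\le ts$ and $\|u_{T^c}\|^2\le\ell^2/(rs)$. By (ii), $\|Au_{T^c}\|=O(\ell/\sqrt s)$. The claim follows from $\sqrt{1-\delta_{ts}}\,\|u_T\|\le\|Au\|+\|Au_{T^c}\|$. ∎

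### A.2 Proof of Lemma 2

Let $T$ contain each $i$ independently with probability $p_i$. Then
$$\mathbb E\,Q(z_T)=\|A(p\circ z)\|^2+\sum_ig_ip_i(1-p_i)z_i^2-\|z\|_p^2=\langle M_pz,z\rangle_p. \tag{5}$$
By Lemma 1(i),
$$|Q(z_T)|\le\delta_{ts}\Big(1+\frac{2(|T|-K)_+}{K}\Big)\|z_T\|^2 .$$
The variable $|T\setminus\{i\}|$ is independent of the event $i\in T$, and its mean and variance are at most $K$. Hence $\mathbb E[(|T|-K)_+\mid i\in T]\le1+\sqrt K\le2\sqrt K$, and
$$|\langle M_pz,z\rangle_p|\le\delta_{ts}(1+4/\sqrt K)\|z\|_p^2\le\delta'\|z\|_p^2 .$$
Self-adjointness gives the first claim.

By (5) we also have $\|A(p\circ z)\|^2\le(1+\delta')\|z\|_p^2$. For $z=A^\top u$, this gives $\|z\|_p^2=\langle u,A(p\circ z)\rangle\le\sqrt{1+\delta'}\,\|u\|\,\|z\|_p$. ∎

## Appendix B Omitted Details from Section 3

We attach a design to an $\varepsilon$-critical vector $h$. Put $\rho=r/(1+\varepsilon)$ and
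$$p_i=1\quad(i\in S),\qquad p_i=\min\{1,\rho|h_i|\}\quad(i\notin S).$$
Criticality gives $\|h_{S^c}\|_1\le\|h_S\|_1+\varepsilon s\le(1+\varepsilon)s$, so $\sum_ip_i\le ts$.

Let $H=\{i:p_i=1\}\supseteq S$. Define $z_i=h_i$ on $H$ and $z_i=\mathrm{sign}(h_i)/\rho$ elsewhere, so that $p\circ z=h$. Then $\|z\|_p^2=\alpha^2+\beta^2$, where
$$\alpha^2=\|h_H\|^2\ge s,\qquad\beta^2=\|h_{H^c}\|_1/\rho\le(1+\varepsilon)^2s/r. \tag{6}$$
Since $h_H$ is $K$-sparse,
$$|\langle Ah,Ah_H\rangle|\le\varepsilon\sqrt s\cdot\sqrt2\,\alpha\le2\varepsilon\alpha^2. \tag{7}$$

### B.1 Proof of Lemma 3

There is a random set $T\supseteq H$ with $|T|\le K$ and $\Pr[i\in T]=p_i$. To construct it, place half-open intervals of lengths $p_i$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$.

Both $z_T$ and $h_H$ are supported on $T$, and their inner product is $\alpha^2$. Therefore
$$\alpha^2-\langle Az_T,Ah_H\rangle\le\delta_{ts}\,\alpha\,\|z_T\| .$$
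We have $\mathbb Ez_T=h$ and $\mathbb E\|z_T\|\le\|z\|_p$. Taking expectations and using (7),
$$1-2\varepsilon\le(\delta_*+\varepsilon)\sqrt{1+\beta^2/\alpha^2}.$$
Thus $\beta^2/\alpha^2\ge1/r-O(\varepsilon)$. Together with (6), this forces
$$\alpha^2=(1+O(\varepsilon))s,\qquad\beta^2=(1+O(\varepsilon))\frac sr,\qquad\|z\|_p^2=(1+O(\varepsilon))\frac{s}{\delta_*^2}. \tag{8}$$

It follows that $\|h_{S^c}\|_1\ge\rho\beta^2\ge(1-O(\varepsilon))s$. Since $\langle\sigma,h_S\rangle\ge-s$, we get $\Delta(h)\ge-O(\varepsilon s)$. Next,
$$\|h_S+\sigma\|^2=2s+2\Delta(h)-2\|h_{S^c}\|_1=O(\varepsilon s).$$
Finally, $\|h\|^2\le\|z\|_p^2=O(s)$. ∎

### B.2 Proof of Lemma 4

Since $s\ge\varepsilon^{-2}$, Lemma 2 applies with $\delta'=\delta_*+5\varepsilon$. For small $\varepsilon_0$, the number $1-\delta'$ is at least a constant. Also $|g_i-1|\le\delta'$.

**Step 1: The column norms determine the design.** For any design $q$ that equals $1$ on $H$,
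$$\langle M_qz,h_H\rangle_q=\langle A(q\circ z),Ah_H\rangle-\alpha^2. \tag{9}$$
If in addition $\|z\|_q=\|z\|_p$, then Lemma 2 and (8) give
$$\begin{aligned}\|M_qz+h_H\|_q^2&\le\delta'^2\|z\|_p^2-\alpha^2+2\langle A(q\circ z),Ah_H\rangle\\&=O(\varepsilon s)+2\langle A(q\circ z),Ah_H\rangle.\end{aligned}\tag{10}$$

For $q=p$, the right side is $O(\varepsilon s)$ by (7). For $i\notin H$, the $i$-th entry of $M_pz+h_H$ is $(A^\top Ah)_i+g_i(\pi_i-p_i)z_i$. Lemma 2 gives $\|A^\top Ah\|_p=O(\varepsilon\sqrt s)$. Hence
$$\sum_{i\notin H}p_i(p_i-\pi_i)^2=O(\varepsilon s). \tag{11}$$

On $B\setminus H$ we have $p_i\ge\rho\tau\ge\delta_*/20$ and $r|h_i|=(1+\varepsilon)p_i$. By (11) and $|B|=O(s)$, these coordinates contribute $O(\varepsilon s)$ to $\sum_{i\in B}(r|h_i|-\pi_i)^2$.

On $H\setminus S$ we have $|h_i|\ge1/r$, and $\|h_{H\setminus S}\|^2=\alpha^2-s=O(\varepsilon s)$. As $\pi_i$ is bounded, these coordinates also contribute $O(\varepsilon s)$. This proves the second claim.

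**Step 2: The design is nearly optimal for the upper isometry bound.** Put $z^\pm=z\pm h_H/\delta_*$ and $f=p\circ z^-=h-h_H/\delta_*$. For a design $q$ with the same support as $p$, define
$$U(q)=\sum_{i:\,q_i>0}f_i^2\Big(g_i+\frac{1+\delta'-g_i}{q_i}\Big).$$
Let $u=f/q$ on this support. By (5) and Lemma 2,
$$U(q)-\|Af\|^2=\delta'\|u\|_q^2-\langle M_qu,u\rangle_q\ge0 .$$

For $q=p$ we have $u=z^-$. Adding the non-negative quantity $\delta'\|z^+\|_p^2+\langle M_pz^+,z^+\rangle_p$ gives
$$U(p)-\|Af\|^2\le2\delta'\Big(\|z\|_p^2+\frac{\alpha^2}{\delta_*^2}\Big)+\frac4{\delta_*}\langle M_pz,h_H\rangle_p .$$
By (7)–(9), the two terms on the right equal $4s/\delta_*$ and $-4s/\delta_*$, up to $O(\varepsilon s)$. Thus every such design $q$ satisfies
$$U(q)\ge U(p)-O(\varepsilon s). \tag{12}$$

**Step 3: Small entries would allow a better design.** Let
$$D=\{i:0<p_i\le\delta_*/10,\ g_i\le1+\delta_*/4\},\qquad m=\sum_{i\in D}p_i\le rs,\qquad\lambda=\frac1{10t}.$$
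Put $q_i=(1+\lambda)p_i$ on $D$, $q_i=1-\lambda m/s$ on $S$, and $q_i=p_i$ elsewhere. This is a design with the same sum and support as $p$. Both $\lambda$ and $\lambda m/s$ are at most $1/10$.

Let $\theta=1/\delta_*-1$, so that $1/r=\theta(\theta+2)\ge2\theta$. We have the following bounds.

- On $S$: $\|f_S\|^2=\theta^2s$ and $1+\delta'-g_i\le2\delta'$.
- On $D$: $f_i^2=p_i^2/\rho^2\ge4\theta^2p_i^2$ and $1+\delta'-g_i\ge3\delta'/4$.

Therefore
$$U(q)-U(p)\le\theta^2\delta'\lambda m\Big(\frac2{0.9}-\frac3{1.1}\Big)\le-\frac{\theta^2\delta'\lambda m}{2}.$$
By (12), $m=O(\varepsilon s)$.

Every other coordinate with $0<p_i\le\delta_*/10$ has $g_i>1+\delta_*/4$, and hence $\pi_i\ge\delta_*/5$. By (11), the sum of $p_i$ over these coordinates is also $O(\varepsilon s)$. Outside $S\cup B$ we have $p_i=\rho|h_i|\le\delta_*/10$, so the first claim follows. ∎

### B.3 Proof of Lemma 5

Lemma 3 gives $\|h_S-h_S'\|^2=O(\varepsilon s)$. Let $\bar h=(2h+h')/3$. By convexity, $\Delta(\bar h)\le\varepsilon s$ and $\|A\bar h\|\le\varepsilon\sqrt s$. Moreover,
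$$\|\bar h_S\|^2=s-\tfrac29\|h_S-h_S'\|^2=(1-O(\varepsilon))s .$$
So $\bar h$ becomes $2\varepsilon$-critical after multiplication by a factor $1+O(\varepsilon)$. This rescaling moves it by $O(\varepsilon\sqrt s)$.

Let $d_i(\cdot)$ be the distance to the set $\Lambda_i=\{0,\pm\pi_i/r\}$. Outside $S\cup B$ we have $d_i(h_i)^2\le\tau|h_i|$, so Lemma 4 gives
$$\sum_{i\notin S}d_i(h_i)^2=O(\varepsilon s).$$
The same bound holds for $h'$ and for $\bar h$.

Checking cases shows that $d_i((2a+b)/3)\ge|a-b|/6$ for all $a,b\in\Lambda_i$. Take $a$ and $b$ nearest to $h_i$ and $h_i'$. Since $d_i$ is $1$-Lipschitz,
$$|h_i-h_i'|\le7\big(d_i(h_i)+d_i(h_i')+d_i(\bar h_i)\big).$$
Squaring and summing over $i\notin S$ completes the proof. ∎

### B.4 Proof of Lemma 6

Let $B'=\{i\in B:p_i\le3/4\}$. On $B\setminus B'$ we have $r|h_i|>3/4$, while $\pi_i\le1/2$ for all $i$. Lemma 4 therefore gives $|B\setminus B'|=O(\varepsilon s)$.

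Let $\phi$ be supported on $B'$, with $\sum_i\phi_i=0$ and $\|\phi\|_\infty\le\delta_*/40$. Put $u=\phi\circ z$. The vectors $q^\pm=p\pm\phi$ are designs that equal $1$ on $H$ and are at least $\delta_*/40$ on $S\cup B$. Since $|z_i|$ is constant on $B'$, we have $\|z\|_{q^\pm}=\|z\|_p$. Also $q^\pm\circ z=h\pm u$.

Add the inequalities (10) for $q^+$ and $q^-$. The terms containing $u$ cancel, so by (7),
$$\|M_{q^+}z+h_H\|_{q^+}^2+\|M_{q^-}z+h_H\|_{q^-}^2=O(\varepsilon s).$$
As $M_{q^+}z-M_{q^-}z=2(A^\top Au-g\circ u)$, we obtain
$$\big\|(A^\top Au-g\circ u)_{S\cup B}\big\|=O(\sqrt{\varepsilon s}). \tag{13}$$

Now choose $v$ in the given two-dimensional space with $\|v\|^2=s$ and
$$\sum_{i\in B'}\psi_i=0,\qquad\text{where }\psi_i=g_i\,\mathrm{sign}(h_i)\,v_i .$$
Write $\|Av\|=\lambda\sqrt s$. On $B'$, take $\phi_i=\frac{\delta_*}{80}(\mathrm{sign}(\psi_i)-a)$, where $a$ is the average of $\mathrm{sign}(\psi_i)$ over $B'$. This $\phi$ is admissible, and Lemma 1(ii) gives $\|Au\|=O(\sqrt s)$. By (13),
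$$\frac{\delta_*}{80\rho}\sum_{i\in B'}|\psi_i|=\langle g\circ u,v\rangle\le\langle Au,Av\rangle+O(\sqrt\varepsilon\,s)\le O\big((\lambda+\sqrt\varepsilon)s\big).$$

Cauchy–Schwarz gives $\|v_{B\setminus B'}\|_1=O(\sqrt\varepsilon\,s)$. Hence $\|v_{S^c}\|_1=O((\lambda+\sqrt\varepsilon)s)$, and Lemma 1(iii) yields $1\le O(\lambda+\sqrt\varepsilon)$. For small $\varepsilon_0$, this bounds $\lambda$ below by a constant. ∎

### B.5 Proof of Lemma 7

Let $J=\{i:|\hat x_i|>\mu\tau\}$. Since $\hat x=\mu h$ outside $S$, we have $J\setminus S=B$. Lemmas 3 and 4 give $\|h_B\|_1=(1+O(\varepsilon))s$. So $J$ is non-empty and has size $O(s)$, and Algorithm 1 examines it. Put $m=|S\setminus J|$, and let $\gamma_0$ be a constant chosen below.

**Case 1: $m\ge\gamma_0s$.** By Cauchy–Schwarz, $\|h_{S\cap J}\|_1\le\sqrt{(s-m)s}\le s-m/2$. Therefore
$$\langle\mathrm{sign}(\hat x)_J,h\rangle\ge\|h_B\|_1-\|h_{S\cap J}\|_1\ge\frac m2-O(\varepsilon s)\ge\frac{\gamma_0s}4,$$
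provided that $\varepsilon_0$ is small compared with $\gamma_0$. The normalizing factor $\sqrt{s/|J|}$ is at least a constant, so the sign direction works.

**Case 2: $m<\gamma_0s$.** The vector $h-h_J$ is the sum of $h_{S\setminus J}$ and $h_{(S\cup B)^c}$. By Lemma 3, the first part has norm at most $\sqrt m+O(\sqrt{\varepsilon s})$, and it is $s$-sparse. By Lemma 4, the second part has $\ell_1$ norm $O(\varepsilon s)$, and its entries are at most $\tau$ in magnitude. Lemma 1(ii) and $\|Ah\|\le\varepsilon\sqrt s$ now give
$$\|h-h_J\|+\|Ah_J\|=O(\sqrt{\gamma_0}+\sqrt\varepsilon)\,\sqrt s .$$
Choose $\gamma_0$, and then $\varepsilon_0$, so that $\|h_J\|\ge\sqrt s/2$ and $\|Ah_J\|\le\lambda_0\sqrt s/4$.

The least eigenvalue of $A_J^\top A_J$ is then at most $\lambda_0^2/4$. Since $J\subseteq S\cup B$, Lemma 6 shows that all other eigenvalues are at least $\lambda_0^2$. Let $u$ be the least unit eigenvector. The component of $h_J$ orthogonal to $u$ has norm at most $\|Ah_J\|/\lambda_0\le\sqrt s/4$. Hence $|\langle\sqrt s\,u,h\rangle|\ge s/4$, and one of $\pm\sqrt s\,u$ works. ∎

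### B.6 Proof of Lemma 8

The feasible set is closed and contains $x^*$, and $Ax$ is bounded on it. By Lemma 1(iii), $\xi|\langle v,x\rangle|\le(\sqrt s\,\|Ax\|+\|x\|_1)/4$. So the objective is coercive on this set, and a minimizer $x$ exists.

Put $f=x-x^*$. Optimality gives $\Delta(f)\le-\xi\langle v,f\rangle$, and hence
$$\|f_{S^c}\|_1\le\sqrt s\,(\|f_S\|+2\xi\|f\|).$$
In particular, $\|f\|_1\le3\sqrt s\,\|f\|$. Since $Af$ is a difference of two elements of $W$, (1) gives $\|Af\|^2\le12\nu\|f\|$.

Suppose that $\|f\|>192C_1^2\nu/c^2$. Then $\|Af\|\le c\|f\|/(4C_1)$, and Lemma 1(iii) gives
$$\|f\|\le C_1\big(\|Af\|+\|f_S\|+2\xi\|f\|\big)\le\tfrac12\|f\|+C_1\|f_S\| .$$
Thus $\|f\|\le2C_1\|f_S\|$ and $\|Af\|\le c\|f_S\|$. The vector $h=\sqrt s\,f/\|f_S\|$ satisfies (2). ∎

## Appendix C Omitted Details from Section 4

### C.1 Proof of Theorem 2

Replacing $t$ by $K/s$, which tends to $t$, we may assume that $K=ts$. Let $k=K+s$ and $S=\mathrm{supp}(x^*)$.

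We use the following bounds from [DS01]. For an $a\times b$ standard Gaussian matrix with $a\ge b$, all singular values lie within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$.

Apply this to the $d\times s$ matrix that spans $V_0$, and to each of its $k$-row submatrices, with $x=2\sqrt{k\log(ed/k)}$. By a union bound, with probability tending to one, every unit vector in $V_0$ has norm $O(\sqrt{\zeta\log(1/\zeta)})$ on any $k$ coordinates.

With probability tending to one, we also have $\|P_{V_0}\mathbf 1\|\le\sqrt d/2$. Every unit vector in $V_1=\mathrm{span}(\mathbf 1)+V_0$ then has the form $b\mathbf 1/\sqrt d+u_0$, with $u_0\in V_0$ and $|b|,\|u_0\|\le2$. It follows that
$$\|P_{V_1}u\|^2=O(\zeta\log(1/\zeta))\,\|u\|^2\quad\text{for every $k$-sparse }u .$$

Let $u$ be $K$-sparse. We have $\|P_{V^\perp}u\|=\min_b\|P_{V_1^\perp}(u-bx^*)\|$, and each $u-bx^*$ is $k$-sparse. Moreover, $x^*/\|x^*\|$ is within $2\zeta$ of $\mathbf 1_S/\sqrt s$. Hence $\frac{3-\delta_*}2\|Au\|^2$ differs by $O(\zeta\log(1/\zeta))\|u\|^2$ from
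$$F(u)=\|u\|^2-\frac{\langle\mathbf 1_S,u\rangle^2}{s}+\frac{\langle\mathbf 1,u\rangle^2}{ts}.$$
It therefore suffices to prove $(1-\delta_*)\|u\|^2\le F(u)\le2\|u\|^2$. The upper bound follows from Cauchy–Schwarz.

For the lower bound, fix a support with $as$ coordinates inside $S$ and $(t-a)s$ outside, where $a\in[0,1]$. The form $F$ acts as the identity on vectors that sum to zero on both parts. On the two normalized indicator vectors, its matrix is
$$\begin{pmatrix}1-a&0\\0&1\end{pmatrix}+\frac1t\begin{pmatrix}a&\sqrt{a(t-a)}\\ \sqrt{a(t-a)}&t-a\end{pmatrix}.$$
This matrix has trace $3-a$ and determinant $2(1-a)+a^2/t$. Using $1/t=1-\delta_*^2$, its characteristic polynomial at $1-\delta_*$ equals
$$(1-a)(1+\delta_*)\big(1-(1+a)(1-\delta_*)\big).$$
This is non-negative because $\delta_*\ge1/2$. As $1-\delta_*$ is less than half the trace, both eigenvalues are at least $1-\delta_*$. ∎
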